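# Attainable Pass-Through in Multiproduct Oligopoly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shares and demand slopes determine Bertrand markups, but they leave pass-through open. This paper determines exactly which pass-through matrices remain possible. The setting has constant marginal costs, strict substitutes with symmetric slopes, arbitrary ownership, and a regular Nash equilibrium. Quasilinear demand imposes only a symmetry and definiteness condition within each firm. Mixed logit adds an explicit family of linear inequalities on the inverse pass-through matrix, and nothing else. Every matrix satisfying these conditions is generated by a finite logit mixture in which all firms price globally optimally. The weak inequalities hold in every smooth additive random utility model. With at least three firms, the characterization gives the exact set of marketwide price increases consistent with given fixed-rival responses. An extension to profit weights gives a rank condition under which slopes and pass-through identify conduct without knowledge of demand curvature.

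## 1. Introduction

Predictions about taxes, cost shocks, and mergers run through the pass-through matrix. That matrix depends on second derivatives of demand, while evidence usually concerns shares and first derivatives. A functional form fills the gap. It is therefore hard to tell which parts of an incidence prediction follow from consumer choice and competition, and which follow from the specification.

Koh (2026) decomposes multiproduct pass-through into curvature, substitution, and ownership, and computes it in several standard models. He shows that a firm's own profit curvature does not determine its equilibrium response, and leaves open which conclusions survive when mixed demand derivatives are unknown. Answering that question requires the whole set of pass-through matrices compatible with observed shares and slopes.

This paper characterizes that set for strict substitutes, constant marginal costs, and regular equilibria. Under quasilinear demand, each firm's profit Hessian, which can be recovered from slopes and pass-through, must be symmetric and negative definite. Interactions between firms are unrestricted.

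Discrete choice restricts those interactions. Take two rival Bertrand firms, and measure the strategic complementarity between their products in excess of its value under linear demand. A markup-weighted sum of these excesses cannot be positive on any set of product pairs that is closed under moving to higher markups. Theorem 1 shows that the strict inequalities, together with the within-firm conditions, are necessary and sufficient for mixed logit. Sufficiency holds for Nash equilibrium over all nonnegative prices, and it needs only finitely many consumer types with a common price coefficient.

The characterization yields sharp incidence results. Suppose each firm's response with rival prices fixed is also known. For single-product firms, positive definiteness of one observable matrix gives a closed-form bound on any price index when no price falls. With at least three firms the bound cannot be improved. If instead one of three or more firms has products with unequal markups, the same information is consistent with a uniform price increase of any size.

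It also shows what pass-through reveals about conduct. Bulow and Pfleiderer (1983) argued that unknown curvature prevents such an inference. When conduct is described by weights on rivals' profits, their objection holds for single-product firms. A multiproduct firm, however, supplies symmetry restrictions that no curvature can absorb. Suppose the data come from logit demand with nondegenerate normal coefficients on characteristics and a common price coefficient, unknown to the researcher. Then a firm with $n$ products and interior profit weights generically has those weights identified exactly when $n(n-1)/2$ is at least the number of its rivals.

### 1.1 Related Literature

The closest result is that of Armstrong and Vickers (2023), who characterize feasible pass-through matrices for a multiproduct monopolist. The present characterization covers oligopoly, holds shares and slopes fixed, and treats discrete choice as well as quasilinear demand. The comparative-static system itself appears in Moorthy (2005), Weyl and Fabinger (2013), Jaffe and Weyl (2013), and Koh (2026). Symmetry and definiteness restrictions go back to Hotelling (1932), and Caputo (1996) develops them for Nash equilibria. I make no claim to their necessity as a new result.

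The sign condition on mixed derivatives of random utility demand is also classical (McFadden, 1981). Jaffe and Weyl (2010) and Armstrong and Vickers (2015) use such conditions to ask which demand functions arise from discrete choice. Here the question is what they imply for equilibrium prices. The sufficiency proof borrows logit smoothing from McFadden and Train (2000), but it must also match derivatives exactly and exclude large price deviations. The passage to upper sets is a finite version of the duality associated with Strassen (1965).

Miravete, Seim, and Thurk (2023) and Goldszmidt et al. (2026) study restrictions imposed by particular mixed-logit specifications. The restrictions here survive every choice of mixing distribution when utility is linear in price.

Finally, Sumner (1981) used tax pass-through to measure market power. Nevo (1998), Berry and Haile (2014), and Dearing et al. (2024) study how to distinguish conduct models once demand is known or identified. Section 5 uses only levels and first derivatives at one equilibrium.

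Section 2 sets up the model. Section 3 gives the characterization, Section 4 the incidence bounds, and Section 5 the application to conduct. Section 6 concludes. Proofs are in the appendix.

## 2. Setup

### 2.1 Model

Products $\mathcal J=\{1,\dots,J\}$ are partitioned among $F$ firms. Firm $f$ owns the $n_f\ge1$ products in $\mathcal J_f$, and $f(j)$ is the owner of $j$. The outside option is $0$, and $\mathcal J^0=\mathcal J\cup\{0\}$. Market size is one.

Marginal costs $c$ are constant, and $t$ is a vector of unit taxes. Firm $f$ chooses nonnegative prices to maximize

$$
\Pi_f(p)=\sum_{l\in\mathcal J}\theta_{f,f(l)}(p_l-c_l-t_l)q_l(p),
$$

where $\theta_{ff}=1$ and $0\le\theta_{fg}<1$ for $g\ne f$. *Bertrand competition* is the case $\theta_{fg}=0$ for $g\neq f$. Write $\Omega_{jl}=\theta_{f(j),f(l)}$.

A *baseline* consists of prices $p\gg0$, shares $q\gg0$ with $\sum_jq_j<1$, and slopes $G_{jk}=\partial q_j/\partial p_k$ satisfying

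$$
G=G^\top,\qquad G_{jk}>0\ \ (j\ne k),\qquad G\mathbf 1\ll0. \tag{1}
$$

Let $\Delta=\Omega\circ G^\top$. At $t=0$ the pricing conditions are $q+\Delta m=0$, where $m=p-c$. The matrix $-\Delta$ is a strictly diagonally dominant M-matrix, so $m=-\Delta^{-1}q\gg0$. The baseline and $\theta$ therefore determine markups and costs.

I consider three classes of demand, each required to be twice continuously differentiable near the baseline.

- *Quasilinear demand* is $q=-\nabla V\ge0$ for a convex function $V$.
- *Random utility demand* arises when each consumer chooses the $j\in\mathcal J^0$ that maximizes $v_j-p_j$, with $v_0=p_0=0$. The distribution of $v$ is arbitrary, except that ties have probability zero near the baseline.
- *Mixed logit demand* is $q_j=\mathbb E[s_j]$, where $s_j=e^{\alpha(v_j-p_j)}/\sum_{l\in\mathcal J^0}e^{\alpha(v_l-p_l)}$. The joint distribution of $(\alpha,v)$ is arbitrary subject to $\alpha>0$ and $\mathbb E[\alpha^2]<\infty$.

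Every mixed logit is a random utility demand and satisfies (1).

### 2.2 Definition of Attainable Pass-Through

Let $T_{jkl}=\partial^2q_l/\partial p_j\partial p_k$ at the baseline. Let $w^f_l=\theta_{f,f(l)}m_l$ be the value to firm $f$ of a sale of product $l$, with $w^f_0=0$. The Jacobian of the pricing conditions is

$$
H=G+\Delta+M,\qquad M_{jk}=\sum_{l}w^{f(j)}_lT_{jkl}. \tag{2}
$$

Its diagonal block $H_{ff}$ is the Hessian of $\Pi_f$ in firm $f$'s own prices.

The baseline is a *regular equilibrium* if three conditions hold: every $H_{ff}$ is negative definite; $H$ is nonsingular; and the local solution $p(t)$ of the pricing conditions is a Nash equilibrium for all small $t$. The pass-through matrix $\Psi=\partial p/\partial t^\top$ then satisfies $H\Psi=\Delta$.

Given a baseline and $\theta$, a matrix $\Psi$ is *attainable* in a demand class if some demand in that class matches the baseline and makes it a regular equilibrium with pass-through $\Psi$. An attainable matrix is nonsingular because $\Delta$ is. For any nonsingular candidate $\Psi$, define

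$$
H=\Delta\Psi^{-1},\qquad M=H-G-\Delta. \tag{3}
$$

These matrices can be computed without second derivatives of demand. Attainability does not require the equilibrium to be unique or dynamically stable.

## 3. Characterization of Pass-Through

### 3.1 A Decomposition of Demand Curvature

In all three classes the array $T$ is symmetric. Give the outside option a price by setting $q_l(p_0,p)=q_l(p-p_0\mathbf 1)$ and $q_0=1-\sum_{j\in\mathcal J}q_j$. This extends $G$ and $T$ to symmetric arrays on $\mathcal J^0$ that sum to zero along each index. For distinct $j,k,l\in\mathcal J^0$, define

$$
\tau_{jkl}=T_{jkl},\qquad a_{jk}=-a_{kj}=\tfrac12(T_{jjk}-T_{jkk}).
$$

Under discrete choice, $\tau_{jkl}$ is the density of consumers for whom three options tie as best. The term $a_{jk}$ describes how the density of consumers tilts across the boundary between two options.

**Lemma 1 (Pair and triple curvature).**

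1. *The map $T\mapsto(\tau,a)$ is a linear bijection.*
2. *Random utility demand has $\tau\ge0$, and mixed logit has $\tau\gg0$.*
3. *Set $M_{j0}=-\sum_{k\in\mathcal J}M_{jk}$. Then $T$ generates $M$ through (2) if and only if, for all $j\in\mathcal J$ and $k\in\mathcal J^0\setminus\{j\}$, with $w=w^{f(j)}$,*
$$
M_{jk}=(w_j-w_k)a_{jk}+\sum_{l\in\mathcal J^0\setminus\{j,k\}}\tau_{jkl}\Big(w_l-\frac{w_j+w_k}{2}\Big). \tag{4}
$$
4. *Every $M$ with symmetric diagonal blocks is generated by a symmetric $T$. It can be chosen to be linear in $M$, with coefficients continuous in $\theta$.*

*Proof.* See Appendix A.1.

### 3.2 From Curvature to Equilibrium

Matching derivatives does not by itself produce an equilibrium. Consumers added to create a desired curvature may make a distant price profitable. The next result shows that this can always be avoided.

**Proposition 1 (Realization at a Nash equilibrium).** *Fix a baseline, weights $\theta$, and a symmetric array $T$ with $\tau\gg0$. Suppose the matrix $H$ in (2) is nonsingular and has negative definite diagonal blocks. Then some mixed logit with finitely many types and a common price coefficient has shares $q$, slopes $G$, and second derivatives $T$ at $p$, and makes $p$ a regular equilibrium.*

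*Proof.* See Appendix A.2.

The construction uses a small group of marginal consumers to supply the derivatives. Loyal consumers with little surplus deter price increases. Price cuts are deterred by removing most of the marginal consumers whom a firm could profitably attract.

**Proposition 2 (Attainability with arbitrary profit weights).** *Fix a baseline, weights $\theta$, and a nonsingular $\Psi$. Define $H$ and $M$ by (3).*

1. *$\Psi$ is attainable under quasilinear demand if and only if every $H_{ff}$ is symmetric and negative definite.*
2. *$\Psi$ is attainable under mixed logit if and only if, in addition, (4) has a solution with $\tau\gg0$.*

*Proof.* See Appendix A.3.

### 3.3 Bertrand Competition

Under Bertrand competition the unknowns in (4) can be eliminated. For products $j$ and $k$ with different owners, define

$$
N_{jk}=m_k(H_{jk}-G_{jk})+m_j(H_{kj}-G_{jk}). \tag{5}
$$

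The entry $H_{jk}$ is the effect of $p_k$ on the incentive to raise $p_j$. It equals $G_{jk}$ under linear demand, so $N_{jk}$ measures the pair's excess strategic complementarity.

For firms $f\neq g$, call $U\subseteq\mathcal J_f\times\mathcal J_g$ an *upper set* if it is closed under replacing either product of a pair by a product of the same firm with a strictly higher markup.

**Theorem 1 (Pass-through under discrete choice).** *Fix a baseline and assume Bertrand competition. A matrix $\Psi$ is attainable under mixed logit if and only if it is nonsingular and $H=\Delta\Psi^{-1}$ satisfies the following conditions.*

**(a)** *Every $H_{ff}$ is symmetric and negative definite.*

**(b)** *For all firms $f\ne g$ and every nonempty upper set $U\subseteq\mathcal J_f\times\mathcal J_g$,*
$$
\sum_{(j,k)\in U}N_{jk}<0.
$$

**(c)** *If two distinct products $j,k$ of one firm tie for its highest markup, then $H_{jk}<2G_{jk}$.*

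*Every such matrix is attained with finitely many types and a common price coefficient. Every matrix attainable under random utility satisfies (a) and the weak forms of (b) and (c).*

*Proof.* See Appendix A.4.

Markups order the inequalities for the following reason. Consumers tied among $j$, $k$, and an option owned by neither firm lower $N_{jk}$. Consumers tied among a rival product and two products of one firm move complementarity from the higher-markup product to the lower-markup one. Neither group can raise the total on an upper set.

Two consequences are immediate. Random price coefficients add no attainable matrices once product tastes are unrestricted. For a monopolist with a unique highest-markup product, mixed logit attains everything that quasilinear demand does.

**Example 1 (Logit).** In plain logit, markups are equal within each firm, so every set of pairs is an upper set. If $\bar q_f$ is firm $f$'s total share, then
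$$N_{jk}=-2\alpha^2m_jm_kq_jq_k(1-\bar q_f-\bar q_g),\qquad j\in\mathcal J_f,\ k\in\mathcal J_g.$$
The slack in (b) comes from consumers who buy from neither firm.

## 4. Sharp Bounds on Incidence

This section assumes Bertrand competition. Firm $f$'s pass-through with rival prices fixed is $H_{ff}^{-1}G_{ff}$, so knowing it amounts to knowing $H_{ff}$. The question is how far equilibrium feedback can take prices beyond that response.

### 4.1 Multiproduct Firms

Let $H^L$ have diagonal blocks $H_{ff}$ and off-diagonal blocks $G_{fg}$. It combines the given own curvature with the cross-firm effects of linear demand. Call $x\gg0$ *aligned* if $x_l/m_l\ge x_j/m_j$ whenever $j$ and $l$ have the same owner and $m_l>m_j$.

**Proposition 3 (Attainable price increases).** *Let $F\ge3$. Fix a baseline, blocks $H_{ff}$ satisfying (a) and (c), and a cost direction $h\ne0$. A vector $x\gg0$ equals $\Psi h$ for some $\Psi$ attainable under mixed logit with those blocks if and only if either $x$ is not aligned or*

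$$
\sum_j\frac{x_j}{m_j}\,(H^Lx-\Delta h)_j>0. \tag{6}
$$

*Proof.* See Appendix A.5.

If some firm has unequal markups, $x=\lambda\mathbf 1$ is not aligned. It is then attainable for every $\lambda>0$, so no finite upper bound on incidence exists without further assumptions.

### 4.2 Single-Product Firms

With single-product firms every positive response is aligned. Let $\rho_j=G_{jj}/H_{jj}>0$ be fixed-rival pass-through. Let $\Gamma$ be the matrix of best-response slopes, with $\Gamma_{jk}=-H_{jk}/H_{jj}$ for $k\ne j$ and zero diagonal. Then $\Psi=(I-\Gamma)^{-1}\operatorname{diag}(\rho)$. Define

$$
B_{jj}=\frac{q_j}{\rho_jm_j^2},\qquad
B_{jk}=-\frac{G_{jk}}2\Big(\frac1{m_j}+\frac1{m_k}\Big)\ \ (k\ne j),\qquad
d_j=\frac{q_jh_j}{m_j^2}.
$$

None of $B$ and $d$ involves a mixed derivative of demand.

**Corollary 1 (Incidence and feedback).** *Consider $J\ge2$ single-product firms at a regular equilibrium with random utility demand, a given baseline, and given $\rho$. Let the cost direction $h$ and the index weights $\ell$ be nonnegative and nonzero.*

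1. *If $B$ is positive definite and $\Psi h\ge0$, then*
$$
\ell^\top\Psi h\le\tfrac12\Big[\ell^\top B^{-1}d+\sqrt{(\ell^\top B^{-1}\ell)(d^\top B^{-1}d)}\Big]. \tag{7}
$$
*For $J\ge3$, the right side is the supremum over mixed logits with $\Psi h\gg0$.*
2. *If $B$ is positive definite and $\Gamma\ge0$, then $\Gamma$ has spectral radius below one and $\Psi\ge0$. If $B$ has a negative eigenvalue, some mixed logit with the same baseline and $\rho$ has $\Gamma\ge0$ with spectral radius above one.*

*Proof.* See Appendix A.6.

With $\ell=q$, (7) bounds first-order consumer harm. With $h$ equal to upward pricing pressure, it bounds the local merger response in Koh (2026) whenever that response is nonnegative. Part 2 gives a convergence test for his feedback expansion that applies to every random utility model with strategic complements.

**Example 2 (A duopoly benchmark).** Koh's quadratic-utility duopoly has, up to market size, $q_j=1$, $G_{jj}=-1$, $G_{12}=3/4$, and $\rho_j=1/2$. Its common-cost pass-through is $4/5$. The bound (7) on the average price response is also $4/5$, so his example is extremal for discrete choice.

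To see the role of discrete choice, set $H_{12}=H_{21}=\eta\in(-2,2)$. Common-cost pass-through is $1/(2-\eta)$. Quasilinear demand attains every such $\eta$, and hence arbitrarily large responses. Mixed logit attains exactly those with $\eta<3/4$.

## 5. Application: Conduct without Curvature

### 5.1 The Identified Set

Suppose a researcher observes the baseline, product ownership, and $\Psi$, but not costs, curvature, or $\theta$. Define the observable $n_f\times n_f$ matrices

$$
R^{fg}=G_{gf}^\top(\Psi^{-1})_{gf},\qquad S^{fg}=R^{fg}-(R^{fg})^\top.
$$

Let $r_f$ be the dimension of the span of $\{S^{fg}:g\ne f\}$.

**Proposition 4 (Identification of profit weights).** *Suppose the data come from a regular equilibrium with quasilinear demand. Weights $\theta$ are consistent with the data if and only if $\sum_g\theta_{fg}R^{fg}$ is symmetric and negative definite for each $f$. Moreover:*

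1. *If $r_f=F-1$, firm $f$'s weights are the unique solution of*
$$
S^{ff}+\sum_{g\ne f}\theta_{fg}S^{fg}=0. \tag{8}
$$
2. *If $r_f<F-1$ and firm $f$'s true weights on rivals lie in $(0,1)$, a continuum of weights is consistent with the data. If true demand is mixed logit, this remains so within mixed logit.*

*Proof.* See Appendix A.7.

When part 1 applies to every firm, $m=-\Delta^{-1}q$ also identifies markups. The first-order effect $m^\top G\Psi h$ of a tax on total surplus, including tax revenue, is then identified as well.

### 5.2 The Rank Condition under Random Coefficients

The matrices $S^{fg}$ are skew-symmetric, so $r_f\le\binom{n_f}2$. This count is generically exact in a standard specification of the kind introduced by Berry, Levinsohn, and Pakes (1995). Let utility be

$$
\delta_j-\alpha p_j+\beta^\top y_j+\varepsilon_j,\qquad\beta\sim N(0,\Sigma),
$$

with characteristics $y_j$, logit errors, outside utility $\varepsilon_0$, and a common $\alpha>0$.

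**Proposition 5 (An exact threshold).** *Fix ownership, $\theta$, $\alpha$, and $\Sigma\ne0$. For Lebesgue-almost every $(y_1,\dots,y_J)$, every $\delta$, and almost every cost vector, each regular equilibrium satisfies*

$$
r_f=\min\Big\{F-1,\binom{n_f}2\Big\}\qquad\text{for all }f.
$$

*If $\Sigma=0$, then $r_f=0$ for all $f$.*

*Proof.* See Appendix A.8.

Thus a two-product firm generically reveals its weight on a single rival, and a five-product firm reveals separate weights on up to ten. Normality is used only to verify the rank condition, and equation (8) does not impose it. The proposition does not assert existence of equilibrium, and identification may be statistically weak near plain logit.

## 6. Conclusion

Given shares and slopes, profit maximization restricts pass-through within firms, and discrete choice restricts it across firms. At regular Bertrand equilibria, Theorem 1 lists all the restrictions that mixed logit imposes. Any tighter prediction from the same baseline must come from an additional assumption.

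The results concern local responses. They do not bound the effects of finite policies. For general random utility, they also leave open which boundary cases of the inequalities are attained.

# Appendix

## A. Proofs

### A.1 Proof of Lemma 1

*Part 1.* The zero-sum property gives, for $j\ne k$,

$$
T_{jjk}=a_{jk}-\tfrac12\sum_{l\ne j,k}\tau_{jkl},\qquad T_{jjj}=-\sum_{k\ne j}T_{jjk}. \tag{9}
$$

Hence the map is injective. The dimensions agree because $\binom{J+2}3=\binom{J+1}3+\binom{J+1}2$.

*Part 2.* Random utility demand is minus the gradient of the convex function $p\mapsto\mathbb E[\max_l(v_l-p_l)-\max_lv_l]$, so $T$ is symmetric. Also,
$$q_l=\Pr(v_i-v_l\le p_i-p_l\text{ for all }i)$$
is a joint distribution function in $(p_i)_{i\ne l}$. Its mixed derivative in two distinct coordinates is therefore nonnegative. In mixed logit, $\tau_{jkl}=2\mathbb E[\alpha^2s_js_ks_l]>0$.

*Part 3.* Both $M_{jk}$ and $\sum_lw_lT_{jkl}$ sum to zero over $k\in\mathcal J^0$. Their equality for all $k\in\mathcal J$ is thus equivalent to their equality for all $k\in\mathcal J^0\setminus\{j\}$. Substituting (9) gives (4).

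*Part 4.* Work with inside indices only, and set $T_{jkl}=0$ when all three are distinct. For distinct $j,k$ in one firm, set $T_{jjk}=T_{jkk}=M_{jk}/(m_j+m_k)$. For $j\in\mathcal J_f$ and $k\in\mathcal J_g$ with $f\ne g$, solve

$$
m_jT_{jjk}+\theta_{fg}m_kT_{jkk}=M_{jk},\qquad\theta_{gf}m_jT_{jjk}+m_kT_{jkk}=M_{kj}.
$$

The determinant is $m_jm_k(1-\theta_{fg}\theta_{gf})>0$. Finally, $T_{jjj}$ enters only $M_{jj}$, with coefficient $m_j>0$, and can be chosen to match it. ∎

### A.2 Proof of Proposition 1

Let $x$ denote a price change from the baseline, with $x_0=0$, and let $\|x\|$ be the maximum norm. In Steps 1 and 2, constants and $O(\cdot)$ bounds do not depend on the small parameter $\epsilon$.

**Step 1: A population with the required derivatives.** Describe a consumer by a set $\mathcal C\subseteq\mathcal J^0$ and numbers $(\xi_i)_{i\in\mathcal C}$ in $[-\epsilon,\epsilon]$. Her valuations are as follows.

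- Products outside $\mathcal C$ have $v_i=-1$.
- If $0\in\mathcal C$, products in $\mathcal C$ have $v_i=p_i+\xi_i-\xi_0$.
- If $0\notin\mathcal C$, they have $v_i=p_i+\xi_i+\omega$, with $\omega$ independent and uniform on $[2,3]$.

At nonnegative prices with $x\le\mathbf 1$, she maximizes $\xi_i-x_i$ over $\mathcal C$. She never pays more than $p_i+4$. The population has three parts.

*Triple consumers.* Fix a smooth density $\varphi$ supported on $[-1,1]$, with distribution function $\Phi$. For each triple $\mathcal C=\{j,k,l\}$, include mass $\epsilon^2\tau_{jkl}/\int\varphi^3$, with the $\xi_i/\epsilon$ drawn independently from $\varphi$. The fraction choosing $l$ is

$$
\int\varphi(z)\,\Phi\Big(z+\frac{x_j-x_l}\epsilon\Big)\Phi\Big(z+\frac{x_k-x_l}\epsilon\Big)dz.
$$

The group contributes exactly $\tau_{jkl}$ to that coordinate and nothing to other triples. By exchangeability it contributes nothing to $a$. Its demand derivatives of order $i\le3$ are $O(\epsilon^{2-i})$.

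*Pair consumers.* For each pair $\mathcal C=\{j,k\}$, let $\gamma_{jk}$ be $G_{jk}$ less the slope supplied by triple consumers. By (1), $G_{jk}>0$ also when one index is $0$, so $\gamma_{jk}>0$ for small $\epsilon$. Set $\xi_k=0$, and distribute $\xi_j=s$ with mass density $\gamma_{jk}+a_{jk}s$ on $[-\epsilon,\epsilon]$. This density is positive for small $\epsilon$. For $\|x\|<\epsilon/2$, the group's demand for $k$ is

$$
\int_{-\epsilon}^{x_j-x_k}(\gamma_{jk}+a_{jk}s)\,ds.
$$

It contributes slope $\gamma_{jk}$ and curvature coordinate $a_{jk}$, and nothing to $\tau$.

*Loyal consumers.* The preceding groups have total mass $O(\epsilon)$. Fill the rest of each share $q_j$ with consumers who consider $\{j,0\}$ and have $v_j-p_j$ uniform on $[\epsilon^2/2,\epsilon^2]$. Fill the outside share with consumers who consider only $0$.

Now *trim* the population. Take any ordered pair $(k,j)$ with $j\ne0$ and $w_j^{f(j)}>w_k^{f(j)}$. Remove the $\{j,k\}$ pair consumers who prefer $k$ to $j$ by more than $\epsilon^2$ at the baseline. Replace them with loyal consumers of $k$, or with nonbuyers if $k=0$.

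Let $Q(x)$ be the resulting demand. Let $\tilde Q(x)$ be the demand obtained if there were no trimming and loyal consumers never left. The two agree for $\|x\|<\epsilon^2/2$. Both have value $q$, Jacobian $G$, and second derivatives $T$ at zero.

**Step 2: Global optimality.** Fix $f$, write $w=w^f$, and let $x$ be supported on $\mathcal J_f$ with $p+x\ge0$. The objective is $\Pi(x)=\sum_l(w_l+x_l)Q_l(x)$. Let $\underline q=\min_jq_j$, and let $\kappa\ge1$ be a constant chosen below.

*Case 1: some $x_j\ge\epsilon^2$.* The loyal consumers of $j$ leave, which costs $m_j(q_j-O(\epsilon))$. Other loyal consumers yield a gain of at most $\epsilon^2$. The remaining consumers have mass $O(\epsilon)$ and yield bounded gains per capita. Thus $\Pi(x)-\Pi(0)\le-m_jq_j/2$ for small $\epsilon$.

*Case 2: all $x_j<\epsilon^2$ and $\|x\|>\kappa\epsilon^2$.* Write

$$
\Pi(x)-\Pi(0)=x^\top Q(x)+w^\top(Q(x)-Q(0)).
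$$

Some price falls by $\|x\|$, and that product keeps its loyal consumers. The first term is therefore at most $\epsilon^2-\underline q\|x\|/2$.

The second term integrates $w_{\rm new}-w_{\rm old}$ over consumers. Loyal consumers contribute nonpositively, and triple consumers have mass $O(\epsilon^2)$. Consider a pair consumer who moves from $k$ to $j$ with $w_j>w_k$. If $j\notin\mathcal J_f$, her baseline preference for $k$ is at most $x_k<\epsilon^2$. If $j\in\mathcal J_f$, it is at most $\epsilon^2$ because of trimming. Such consumers have mass $O(\epsilon^2)$.

Hence $\Pi(x)-\Pi(0)\le C\epsilon^2-\underline q\|x\|/2$ for a constant $C$ independent of $\kappa$. Taking $\kappa\ge4C/\underline q$ makes this at most $-\underline q\|x\|/4$.

*Case 3: all $x_j<\epsilon^2$ and $\|x\|\le\kappa\epsilon^2$.* Let $\tilde\Pi$ be the objective under $\tilde Q$. I claim $\Pi(x)\le\tilde\Pi(x)$.

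A loyal consumer of $k$ leaves only if $x_k>0$, and her departure removes the positive contribution $m_k+x_k$. So the replacement of a trimmed consumer contributes at most $w_k+x_k$. Under $\tilde Q$, the trimmed consumer either stays with $k$ or moves to $j$. Moving requires $x_k-x_j>\epsilon^2$, so $x_j<0$ and $j\in\mathcal J_f$. The trimming rule then gives $w_j>w_k$, and hence $w_j+x_j>w_k+x_k$ for small $\epsilon$. This proves the claim.

At zero, $\tilde\Pi$ has zero gradient and Hessian $H_{ff}$. Its third derivatives are $O(1/\epsilon)$ on $\|x\|<\epsilon/2$. For constants $c_1,C_1>0$ and small $\epsilon$,

$$
\Pi(x)-\Pi(0)\le-c_1\|x\|^2+C_1\|x\|^3/\epsilon\le-c_1\|x\|^2/2.
$$

Fix $\epsilon$ small enough for all firms. The three cases show that, outside any neighborhood of zero, each firm's loss from deviating is bounded away from zero.

**Step 3: Approximation by finite logit mixtures.** View $Q$ as a function of the price vector $p'$. It is bounded on $\mathbb R^J$ and smooth near $p$. It is Lipschitz on $\{p'\gg-\mathbf 1\}$, because all valuation differences within $\mathcal C\cup\{0\}$ have bounded densities. For a sufficiently small closed ball $\mathcal B$ around $p$, define

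$$
\|Q\|_*=\|Q\|_{C^2(\mathcal B)}+\sup_{p'\ge0}\max_{j\in\mathcal J}(1+p'_j)|Q_j(p')|.
$$

Let $Q^\alpha$ be the mixed logit with the same valuations and common coefficient $\alpha$. Then $Q^\alpha(p')=\mathbb E\,Q(p'-Z/\alpha)$, where $Z_j=\varepsilon_j-\varepsilon_0$ for independent standard Gumbel variables. The density of $Z$ is

$$
J!\,e^{-\sum_jz_j}\Big(1+\sum_je^{-z_j}\Big)^{-J-1}.
$$

It has exponential tails, and its first two derivatives are bounded by multiples of itself.

Split $Q$ into a smooth compactly supported function and a bounded function that vanishes near $\mathcal B$. The convolution of the first converges in $C^2$. The convolution of the second, with its first two derivatives, is $O(\alpha^2e^{-c_2\alpha})$ on $\mathcal B$ for some $c_2>0$.

The Lipschitz property gives uniform convergence on $p'\ge0$. If $\bar v$ bounds valuations, then for $p'_j>\bar v$ we have $Q_j=0$ and $Q_j^\alpha\le e^{-\alpha(p_j'-\bar v)}$. Hence $\|Q^\alpha-Q\|_*\to0$ as $\alpha\to\infty$.

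For fixed $\alpha$, a logit demand is continuous in $v$ in the norm $\|\cdot\|_*$. Valuations are bounded, so rounding them to a fine grid gives finite mixtures $Q^n$, with coefficient $\alpha=n$, such that $\|Q^n-Q\|_*\to0$.

**Step 4: Exact derivatives.** Call the value and first two derivatives at $p$ the *jet* of a demand. The jets satisfying the baseline inequalities and $\tau\gg0$ form an open subset of the space of symmetric jets. Choose finitely many of them whose convex hull contains $(q,G,T)$ in its interior.

Step 1, without trimming, realizes each chosen jet. Shrinking $\mathcal B$ if necessary, Step 3 approximates each realization by a finite mixture with coefficient $n$. For large $n$, the convex hull of these mixtures' jets contains a fixed ball around $(q,G,T)$.

The jet of $Q^n$ tends to $(q,G,T)$. There are therefore weights $\eta_n\to0$ in $[0,1]$ and convex combinations $W^n$ of the auxiliary mixtures such that

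$$
\hat Q^n=(1-\eta_n)Q^n+\eta_nW^n
$$

has jet exactly $(q,G,T)$. The $W^n$ are bounded in $\|\cdot\|_*$, so $\|\hat Q^n-Q\|_*\to0$.

**Step 5: Regular equilibrium.** With rivals at the baseline, each firm's objective under $\hat Q^n$ converges to its objective under $Q$, uniformly and locally in $C^2$. For large $n$, it therefore has a negative definite Hessian on a fixed closed ball around $p_f$. It is stationary at $p_f$. By Step 2, outside that ball it lies below its baseline value by a positive constant.

Fix such an $n$. The functions $p'_j\hat Q^n_j$ and their first derivatives are bounded on $p'\ge0$. The objective is thus continuous in taxes and rivals' prices, uniformly in own prices. Concavity on the ball and the gap outside it persist under small changes in these variables. The solution $p(t)$ given by the implicit function theorem is consequently a Nash equilibrium for small $t$. ∎

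### A.3 Proof of Proposition 2

Necessity in part 1 holds because $H_{ff}$ is a Hessian at a regular equilibrium. Part 2 follows from Lemma 1 and Proposition 1.

For sufficiency in part 1, use Lemma 1 to choose a symmetric $T$ that generates $M$. Define a second array $T^0$ by setting all triple coordinates to one, $a_{j0}=L$ for each $j\in\mathcal J$, and $a_{jk}=0$ for inside pairs. By (9), its pricing Jacobian is $H^0=-L\operatorname{diag}(m)+O(1)$. For large $L$, Proposition 1 realizes $T^0$ by a finite mixture $-\nabla V^0$ with the properties in Step 5.

Let $P(x)=\frac16\sum_{j,k,l\in\mathcal J}(T-T^0)_{jkl}x_jx_kx_l$. Take a smooth $\psi:\mathbb R\to[0,1]$ equal to zero on $(-\infty,1]$ and one on $[2,\infty)$. For small $r>0$ and the Euclidean norm $|x|$, set

$$
\chi(x)=\psi\big(\log|x|/\log r\big),\qquad V(p+x)=V^0(p+x)-\chi(x)P(x),
$$

with $\chi(0)=1$. Then $\chi=1$ near zero, so $-\nabla V$ has jet $(q,G,T)$. Demand is unchanged for $|x|\ge r$.

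For $i=1,2,3$, we have $|D^i\chi|\le C|x|^{-i}/|\log r|$. As $r\to0$, it follows that $\chi P\to0$ in $C^2$ and that $D^3(\chi P)=\chi\,(T-T^0)+o(1)$ uniformly. Since $\nabla^2V^0(p)=-G$ is positive definite, $V$ is convex and demand is positive for small $r$.

On $|x|\le r$, firm $f$'s Hessian is $(1-\chi)H^0_{ff}+\chi H_{ff}+o(1)$, which is negative definite. Concavity on the ball in Step 5 and the gap outside it are therefore preserved. The argument there shows that the baseline is a regular equilibrium, with pass-through $H^{-1}\Delta=\Psi$. ∎

### A.4 Proof of Theorem 1

Given (a), I show that (4) has a solution with $\tau\gg0$ exactly when (b) and (c) hold. Propositions 1 and 2 then give the claims about mixed logit.

**Eliminating $a$.** Under Bertrand competition, $w^f_l=m_l$ on $\mathcal J_f$ and $w^f_l=0$ elsewhere. Each $a_{jk}$ appears only in the equations for its own pair.

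For a pair $\{j,0\}$ there is one equation, and $a_{j0}$ solves it. For a pair within a firm, the two equations coincide by (a). If $m_j\ne m_k$, then $a_{jk}$ solves them. If $m_j=m_k$, they reduce to

$$
H_{jk}-2G_{jk}=\sum_{l\ne j,k}\tau_{jkl}(w^f_l-m_j). \tag{10}
$$

For $j\in\mathcal J_f$ and $k\in\mathcal J_g$ with $f\ne g$, the unknown $a_{jk}$ has coefficient $m_j$ in $M_{jk}$ and $-m_k$ in $M_{kj}$. The two equations are therefore solvable exactly when

$$
N_{jk}=m_k\!\sum_{l\in\mathcal J_f\setminus\{j\}}\!(m_l-m_j)\tau_{jkl}
+m_j\!\sum_{l\in\mathcal J_g\setminus\{k\}}\!(m_l-m_k)\tau_{jkl}
-m_jm_k\!\sum_{l\notin\mathcal J_f\cup\mathcal J_g}\!\tau_{jkl}. \tag{11}
$$

The last sum includes $l=0$. Thus (4) is solvable for a given $\tau$ if and only if (10) and (11) hold.

**Necessity.** Sum (11) over a nonempty upper set $U$. A triple with $j,l\in\mathcal J_f$, $k\in\mathcal J_g$, and $m_l>m_j$ contributes

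$$
m_k(m_l-m_j)\tau_{jkl}\big[\mathbf 1_U(j,k)-\mathbf 1_U(l,k)\big]\le0.
$$

If $m_l=m_j$, it contributes zero. Triples with two products of $g$ are symmetric. The last sum in (11) contributes nonpositively, and negatively when $\tau\gg0$. This proves (b).

If $m_j=m_k$ is the firm's highest markup, every coefficient in (10) is nonpositive, and the one for $l=0$ is negative. This proves (c). With $\tau\ge0$, the same argument gives the weak inequalities for random utility.

**Sufficiency.** Begin by giving every triple a small value $\sigma>0$. Subtract the resulting right sides of (10) and (11) from the left sides. For small $\sigma$, the residuals still satisfy the strict inequalities in (b) and (c). It remains to generate them by nonnegative increments of $\tau$.

Fix $f\ne g$, and let $e_{jk}$ be the unit vectors of $\mathbb R^{\mathcal J_f\times\mathcal J_g}$. By (11), increments generate the cone spanned by three kinds of vector:

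- $-e_{jk}$, from the triple $\{j,k,0\}$;
- $e_{jk}-e_{lk}$, from $\{j,k,l\}$ with $l\in\mathcal J_f$ and $m_l>m_j$;
- $e_{jk}-e_{jl}$, from $\{j,k,l\}$ with $l\in\mathcal J_g$ and $m_l>m_k$.

These triples enter no equation (10), and no equation (11) for another pair of firms.

A vector has nonpositive inner product with all these generators exactly when it is nonnegative and does not decrease under a move to a strictly higher markup. Its superlevel sets are then upper sets, so it is a nonnegative combination of their indicators. Its inner product with the residual is therefore nonpositive. By Farkas' lemma, the residual lies in the cone.

Finally, consider a tied pair $j,k\in\mathcal J_f$. Increasing $\tau_{jk0}$ lowers the right side of (10) by any desired amount. This suffices at the highest markup, where the residual is negative. Otherwise some $l\in\mathcal J_f$ has $m_l>m_j$, and increasing $\tau_{jkl}$ raises the right side by any desired amount. Neither triple enters another equation in (10) or (11). ∎

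### A.5 Proof of Proposition 3

Put $z_j=x_j/m_j$ and $M^\times=H-H^L$. The matrix $M^\times$ has zero diagonal blocks. By (5),

$$
z^\top M^\times x=\mathcal L(N),\qquad
\mathcal L(N):=\sum_{f<g}\ \sum_{(j,k)\in\mathcal J_f\times\mathcal J_g}N_{jk}z_jz_k. \tag{12}
$$

Thus $Hx=\Delta h$ requires

$$
\mathcal L(N)=z^\top(\Delta h-H^Lx). \tag{13}
$$

**The range of $\mathcal L$.** The arrays satisfying (b) form a convex cone containing all constant negative arrays. So $\mathcal L$ takes every negative value on it. If $x$ is aligned, the positive function $z_jz_k$ is a nonnegative combination of indicators of upper sets. Then $\mathcal L<0$ on the cone, which proves necessity of (6).

If $x$ is not aligned, some firm has products with $m_l>m_j$ and $z_l<z_j$. For a rival product $k$, adding a positive multiple of $e_{jk}-e_{lk}$ preserves (b) and raises $\mathcal L$ without bound. Then $\mathcal L$ takes every real value.

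**Matching the response.** Under the stated condition, we can therefore choose $N$ satisfying (b) and (13). Across firms, set

$$
M^\times_{jk}=\frac{N_{jk}}{2m_k}+m_j\zeta_{jk},\qquad\zeta_{jk}=-\zeta_{kj}.
$$

Every such $\zeta$ reproduces $N$. The equation $Hx=\Delta h$ becomes

$$
\sum_{k\notin\mathcal J_{f(j)}}x_j\zeta_{jk}x_k
=z_j\Big[(\Delta h-H^Lx)_j-\tfrac12\sum_{k\notin\mathcal J_{f(j)}}N_{jk}z_k\Big].
$$

This prescribes the divergence of the flow $x_j\zeta_{jk}x_k$ on the graph joining products of different firms. The graph is connected, and the divergences sum to zero by (13). A solution therefore exists.

**Nonsingularity.** Let $\mathcal A$ be the affine space of matrices with the given diagonal blocks and $Hx=\Delta h$. Those satisfying (b) form a nonempty relatively open subset. It is enough to show that the determinant does not vanish identically on $\mathcal A$.

The rows vary independently over affine spaces. Let $E_j$ be the linear span of the space for row $j$. By multilinearity, it suffices to find linearly independent vectors, one from each $E_j$. Rado's (1942) theorem states that they exist if and only if $\dim\sum_{j\in\mathcal I}E_j\ge|\mathcal I|$ for every $\mathcal I\subseteq\mathcal J$.

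If $\mathcal I\subseteq\mathcal J_f$, this follows from nonsingularity of $H_{ff}$. For $j\in\mathcal J_f$, the space $E_j$ contains
$$\mathcal W_f=\{u:u_f=0,\ u^\top x=0\},$$
whose orthogonal complement is $\mathbb R^{\mathcal J_f}+\mathbb Rx$. Since $x\gg0$ and a third firm exists, the complements for two distinct firms meet only in $\mathbb Rx$. Hence $\mathcal W_f+\mathcal W_g=x^\perp$.

If $\mathcal I$ meets two firms, the dimension is therefore at least $J-1$. If $\mathcal I=\mathcal J$, it is $J$, because $\Delta h\ne0$ puts some row outside $x^\perp$. Theorem 1 now applies to $\Psi=H^{-1}\Delta$. ∎

### A.6 Proof of Corollary 1

Theorem 1 gives $N_{jk}\le0$ for every pair. Identity (12) and $G_{jj}=-q_j/m_j$ then give, for all $x\ge0$,

$$
\sum_j\frac{x_j}{m_j}(Hx)_j\le-x^\top Bx. \tag{14}
$$

*Part 1.* For $x=\Psi h$, the left side is $-d^\top x$. Hence

$$
\big(x-\tfrac12B^{-1}d\big)^\top B\big(x-\tfrac12B^{-1}d\big)\le\tfrac14d^\top B^{-1}d,
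$$

and Cauchy–Schwarz gives (7). The maximizer over this ellipsoid is $\frac12B^{-1}(d+\lambda\ell)$ for some $\lambda>0$. A positive definite matrix with negative off-diagonal entries has a strictly positive inverse, so the maximizer is strictly positive. For $J\ge3$, Proposition 3 attains all nearby interior points.

*Part 2.* Let $x\ge0$ be a Perron vector of $\Gamma$, with eigenvalue $\lambda$ equal to the spectral radius. The left side of (14) is $-(1-\lambda)\sum_jB_{jj}x_j^2$. If $B$ is positive definite, this is negative, so $\lambda<1$. Then $\Psi=\sum_{i\ge0}\Gamma^i\operatorname{diag}(\rho)\ge0$.

If $B$ has a negative eigenvalue, set $B_\sigma=B+\sigma(\mathbf 1\mathbf 1^\top-I)$ and $H=-\operatorname{diag}(m)B_\sigma$. Choose $\sigma>0$ small, so that $B_\sigma$ is nonsingular, has negative off-diagonal entries, and retains a negative eigenvalue. Then $N_{jk}=-2\sigma m_jm_k<0$, and Theorem 1 applies. The matrix $\Gamma=I-\operatorname{diag}(B_{jj})^{-1}B_\sigma$ is nonnegative and has an eigenvalue above one. ∎

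### A.7 Proof of Proposition 4

By (3), $H_{ff}=\sum_g\theta_{fg}R^{fg}$. Proposition 2 gives the identified set. Symmetry of $H_{ff}$ is equation (8), which proves part 1.

Under the hypotheses of part 2, the solutions of (8) form an affine space of positive dimension through the true weights. Nearby solutions $\theta'$ remain admissible and preserve negative definiteness.

Suppose true demand is mixed logit, with array $T$. Under $\theta'$, compare the matrix $M$ required by (3) with the one that $T$ generates through (2). Their difference has symmetric diagonal blocks and tends to zero as $\theta'\to\theta$. By Lemma 1(4), a correction to $T$ that tends to zero removes it. The corrected array still has $\tau\gg0$, so Proposition 1 applies. ∎

### A.8 Proof of Proposition 5

**Reduction to the markup function.** Let $\mu(p)=-\alpha\Delta(p)^{-1}q(p)$. The pricing conditions are $c+t=p-\mu(p)/\alpha$, so $\Psi^{-1}=I-\alpha^{-1}\partial\mu/\partial p^\top$. For $g\ne f$ and $j,k\in\mathcal J_f$,

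$$
S^{fg}_{jk}=-\frac1\alpha\sum_{l\in\mathcal J_g}\Big(\frac{\partial q_l}{\partial p_j}\frac{\partial\mu_l}{\partial p_k}-\frac{\partial q_l}{\partial p_k}\frac{\partial\mu_l}{\partial p_j}\Big). \tag{15}
$$

The right side is defined for every $p\in\mathbb R^J$. It is real analytic, because logit probabilities are holomorphic and uniformly bounded on $\max_j|\operatorname{Im}\alpha p_j|<\pi/4$.

Fix $f$ and let $r=\min\{F-1,\binom{n_f}2\}$. We may assume $r\ge1$. Arrange (15) as a matrix with rivals as rows and product pairs as columns. It suffices to show that, for almost every $y$, some $r\times r$ minor is not identically zero in $p$. Its zero set is then null, and so is the image of that set under the smooth map $p\mapsto p-\mu(p)/\alpha$. Costs outside this image give rank $r$ at every regular equilibrium.

**A small-share expansion.** Define

$$
b_l=e^{\delta_l-\alpha p_l+y_l^\top\Sigma y_l/2},\qquad
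\phi_l=e^{\beta^\top y_l-y_l^\top\Sigma y_l/2},\qquad
K_{lk}=e^{y_l^\top\Sigma y_k}.
$$

Then $s_0=(1+\sum_ib_i\phi_i)^{-1}$ and $q_l=b_lA_l$, where $A_l=\mathbb E[\phi_ls_0]$. The definition of $\mu$ becomes

$$
\mu_l=1+\frac{C_l}{A_l},\qquad C_l=\sum_k\Omega_{lk}\mu_kb_k\,\mathbb E[\phi_l\phi_ks_0^2].
$$

All moments of $\phi$ are finite, so these functions are smooth on $b\ge0$ near zero. Normality gives $\mathbb E[\phi_l\phi_k]=K_{lk}$ and $\mathbb E[\phi_l\phi_k\phi_i]=K_{lk}K_{li}K_{ki}$. Therefore

$$
\begin{aligned}
A_l&=1-\sum_kb_kK_{lk}+\sum_{k,i}b_kb_iK_{lk}K_{li}K_{ki}+O(|b|^3),\\
C_l&=\sum_k\Omega_{lk}b_kK_{lk}+\sum_{k,i}\Omega_{lk}b_kb_iK_{lk}K_{ki}(\Omega_{ki}-2K_{li})+O(|b|^3).
\end{aligned}
$$

The remainders have gradients $O(|b|^2)$.

For $l\in\mathcal J_g$, put $Y_l=C_l+\theta_{gf}A_l$, so that $\mu_l=1-\theta_{gf}+Y_l/A_l$. Write $\partial_j=\partial/\partial b_j$. Equation (15) becomes

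$$
S^{fg}_{jk}=-\alpha b_jb_k\sum_{l\in\mathcal J_g}\frac{b_l}{A_l}\big(\partial_jA_l\,\partial_kY_l-\partial_kA_l\,\partial_jY_l\big).
$$

Evaluate at $b=\lambda\mathbf 1$. For $j\in\mathcal J_f$, we have $\partial_jA_l=-K_{lj}+O(\lambda)$ and $\partial_jY_l=\lambda L_{lj}+O(\lambda^2)$, where

$$
L_{lj}=\sum_iK_{ij}\big[\theta_{gf}\Omega_{ji}K_{lj}+\Omega_{li}\Omega_{ij}K_{li}-2\Omega_{li}K_{li}K_{lj}\big].
$$

Consequently

$$
S^{fg}_{jk}=\alpha\lambda^4\big(P^g_{jk}+O(\lambda)\big),\qquad
P^g_{jk}=\sum_{l\in\mathcal J_g}(K_{lj}L_{lk}-K_{lk}L_{lj}).
$$

**The leading minor is nonzero.** Treat the $K_{ij}=K_{ji}$ as indeterminates. For $l\notin\mathcal J_f$, the variable $K_{ll}$ occurs only in the row of $l$'s owner. It occurs linearly, with coefficient

$$
2K_{lj}K_{lk}(K_{lj}-K_{lk}). \tag{16}
$$

Choose $r$ rivals, one product $l_1,\dots,l_r$ from each, and $r$ distinct pairs in $\mathcal J_f$. In the corresponding minor of $P$, the coefficient of $\prod_iK_{l_il_i}$ is the determinant with entries (16). Its rows use disjoint sets of variables, and its column polynomials are linearly independent. That determinant is thus a nonzero polynomial, and so is the minor.

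Now substitute $K_{ij}=e^{y_i^\top\Sigma y_j}$. Since $\Sigma\ne0$, the quadratic forms $y_i^\top\Sigma y_j$, $i\le j$, are linearly independent. Distinct monomials become exponentials of distinct quadratic forms. These are linearly independent, as one sees along a ray on which the forms take distinct values.

The minor of $P$ is therefore a nonzero analytic function of $y$, and it does not involve $\delta$. Outside its null zero set, the minor of (15) is nonzero for small $\lambda$. This proves the first claim.

**Plain logit.** If $\Sigma=0$, then $\mu_l=1+\sum_k\Omega_{lk}\mu_kq_k$. Markups are common within firms and depend only on firm-level shares. For $l\notin\mathcal J_f$, both $q_l$ and $\mu_l$ depend on firm $f$'s prices only through $\sum_{j\in\mathcal J_f}b_j$. Their gradients in those prices are parallel, so (15) vanishes. ∎
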